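\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cond}[1]{\textup{\textbf{#1}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof, with Corrections, of the Oracle Properties of \texttt{FAStEN} in High-Dimensional Functional Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{FAStEN} selects features in a function-on-function regression by fitting an adaptive group Elastic Net to estimated principal component scores. Its main theorem asserts selection and estimation consistency when the number of features diverges. We show that this theorem is false as printed, and we give a short, self-contained proof of a corrected version. The printed conclusions hold, at the printed rate and for the unique global minimizer, after two repairs: inactive features must carry large weights, and a growth condition imposed on a sum of two terms must hold for each term. We also treat the cases in which only one term grows. Counterexamples show that none of our changes can be omitted. The proof imports no result on estimated principal components. It rests on one elementary eigenvector inequality, one variance computation, a maximal inequality and convexity.
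\end{abstract}

\section{Introduction}

Sparse regression methods are often judged by their oracle properties: they should discard the inactive features, and estimate the remaining coefficients at the rate available when the active set is known. For scalar data, adaptive weights give these properties to convex penalties \citep{zou2006,zou2009}. For functional data there is a further obstacle. Curves are usually replaced by their Functional Principal Component (FPC) scores, and the components are themselves estimated from the sample.

\citet{boschi2025} study this problem in the function-on-function model
\begin{equation}\label{eq:model}
\cY_i(t)=\sum_{j=1}^p\int_{\mathcal S}\mathcal B_j(t,s)\cX_{ij}(s)\,ds+\epsilon_i(t),\qquad i=1,\dots,n .
\end{equation}
The observations are i.i.d., the curves $\cY_i,\epsilon_i\in\LL^2(\mathcal T)$ and $\cX_{ij}\in\LL^2(\mathcal S)$ have mean zero, and the errors are independent of the features. Only the first $p_0$ surfaces $\mathcal B_j$ are nonzero. Their Theorem~4 (we use the numbering of the arXiv version) states oracle properties for the \texttt{FAStEN} estimator. Its proof starts from a four-part lemma on estimated scores and their cross products, quoted from \citet{kong2016} and later work. It continues with the analysis of a random projection, a local comparison on a sphere, and an entrywise check of optimality.

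In this paper, we give a more direct argument that also proves every bound on estimated scores that it uses. We cannot prove the printed statement verbatim, because it is false (Proposition~\ref{prop:counter}). We prove instead Theorem~\ref{th:main}, which departs from it only at the points where we have a counterexample.

Section~\ref{sec:method} defines the estimator and outlines the argument. Section~\ref{sec:oracle} states the results, and Section~\ref{sec:end} concludes. The proof of the theorem is in Appendix~\ref{app:proof} and the counterexamples are in Appendix~\ref{app:counter}. Appendix~\ref{app:alg} gives a short derivation of the other theorem of \citet{boschi2025}, which concerns the Newton step of their algorithm.

\section{Methodology}\label{sec:method}

\subsection{Matrix representation}

Throughout, $\norm{\cdot}$ is the Euclidean, Frobenius, $\LL^2$ or Hilbert--Schmidt norm, according to its argument. Let $\Gamma_{\cY}$ and $\Gamma_j$ be the covariance operators of $\cY_i$ and $\cX_{ij}$. They have decreasing eigenvalues $\upsilon_k$ and $\xi_{j\ell}$, and orthonormal eigenbases $\mathring\Upsilon_k$ and $\mathring\Xi_{j\ell}$. Their sample versions
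\[
\hat\Gamma_{\cY}=\frac1n\sum_i\cY_i\otimes\cY_i,\qquad \hat\Gamma_j=\frac1n\sum_i\cX_{ij}\otimes\cX_{ij}
\]
have eigenvalues $\hat\upsilon_k$ and $\hat\xi_{j\ell}$, and eigenbases $\Upsilon_k$ and $\Xi_{j\ell}$. As usual, signs are chosen so that $\ip{\Upsilon_k}{\mathring\Upsilon_k}\ge0$ and $\ip{\Xi_{j\ell}}{\mathring\Xi_{j\ell}}\ge0$.

The score matrices $Y\in\mathbb R^{n\times K}$ and $X_{[j]}\in\mathbb R^{n\times L}$ have entries $\ip{\cY_i}{\Upsilon_k}$ and $\ip{\cX_{ij}}{\Xi_{j\ell}}$, and $X=[X_{[1]}|\dots|X_{[p]}]$. Scores in the population bases are written $\mathring Y_{ik}$ and $\mathring X_{[j](i\ell)}$. A coefficient matrix $B$ stacks $p$ blocks $B_{[j]}\in\mathbb R^{L\times K}$, with $B_{[j](k\ell)}$ in row $\ell$ and column $k$. The true coefficients are $\mathring B_{[j](k\ell)}=\ip{\mathcal B_j}{\mathring\Upsilon_k\otimes\mathring\Xi_{j\ell}}$, and $\mathring B$ collects those with $k\le K$ and $\ell\le L$. The \texttt{FAStEN} estimator $\check B$ minimizes
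\begin{equation}\label{eq:obj}
Q(B)=\frac12\norm{Y-XB}^2+\pi(B),\qquad
\pi(B)=\sum_{j=1}^p\omega_j\Big(\lambda_1\norm{B_{[j]}}+\frac{\lambda_2}{2}\norm{B_{[j]}}^2\Big).
\end{equation}
The nonnegative parameters $\lambda_1,\lambda_2,\omega_j$ may depend on the data in any way. An infinite weight forces its block to be zero. As in the original proof, estimation error is measured on the scale
\[
\hat B_{[j](k\ell)}=\xi_{j\ell}^{1/2}\check B_{[j](k\ell)},\qquad \tilde B_{[j](k\ell)}=\xi_{j\ell}^{1/2}\mathring B_{[j](k\ell)} .
\]

\subsection{Outline of the argument}

\paragraph{Estimated scores.}
The error in a column of scores is the error in an eigenfunction, measured in the seminorm of the sample covariance. We bound it directly in that seminorm, by writing the true eigenfunction in the sample eigenbasis (Lemma~\ref{lem:vec}). This is a weighted form of the residual bound of \citet{davis1970}. It takes the place of perturbation expansions such as those of \citet{hall2007}.

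\paragraph{Active features.}
We whiten each active feature by $(\Gamma_j+L^{-\alpha_2}I)^{-1/2}$, where $\alpha_2$ is the decay exponent of the eigenvalues, and compute one variance. This controls all the eigenvalue gaps at once, and it lets us treat truncation error and score error together (Lemma~\ref{lem:scores}). Regularized whitening is familiar from kernel ridge regression \citep{caponnetto2007}. For relative bounds on sample eigenvalues, see \citet{jirak2023} and \citet{barzilai2024}.

\paragraph{Inactive features.}
By Bessel's inequality, their estimated components need no analysis. We only bound the correlation of the raw curves with the errors (Lemma~\ref{lem:noise}), following the symmetrization proof of Nemirovski's inequality \citep{dumbgen2010}. The last step is the primal--dual witness argument of \citet{wainwright2009}.

\section{Oracle properties}\label{sec:oracle}

Let $\tilde Z_i$ be the vector of the standardized scores $\xi_{j\ell}^{-1/2}\mathring X_{[j](i\ell)}$, $j\le p_0$, $\ell\le L$. The conditions of \citet{boschi2025} are the following, for all $j\le p$ and $k,\ell\ge1$.
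\begin{enumerate}[label=\textbf{\Alph*.},itemsep=1pt]
\item $\EE\mathring X_{[j](i\ell)}^4\le C\xi_{j\ell}^2$, and $\EE\norm{\cX_{ij}}^4$, $\EE\norm{\cY_i}^4$ and $\EE\norm{\epsilon_i}^2$ are bounded.
\item $\upsilon_k\le Ck^{-\alpha_1}$, $\upsilon_k-\upsilon_{k+1}\ge C^{-1}k^{-\alpha_1-1}$, $\xi_{j\ell}\le C\ell^{-\alpha_2}$ and $\xi_{j\ell}-\xi_{j(\ell+1)}\ge C^{-1}\ell^{-\alpha_2-1}$, with $\alpha_1,\alpha_2>1$.
\item $|\mathring B_{[j](k\ell)}|\le Ck^{-\gamma_1}\ell^{-\gamma_2}$, with $\gamma_1>\alpha_1/2+1$ and $\gamma_2>\alpha_2/2+1$.
\item $K,L,p_0\to\infty$, $\;p_0L^{\alpha_2/2+2}=o(n^{1/2})$, $\;L^{2\alpha_2+2}+K^{2\alpha_1+2}=o(n)$, and\\ $K^{2\gamma_1-1}/n+L^{2\gamma_2-1}/n\to\infty$.
\item $(\lambda_1+\lambda_2)\omega_j=o(1)$, $\;\max\{L^4p_0K/n,\;p_0KL^{1-2\gamma_2-\alpha_2},\;K^3L^3/n\}=o(\lambda_1^2)$, and\\ $\min_{j\le p_0}\norm{\mathring B_{[j]}}/\lambda_1\to\infty$.
\item The eigenvalues of $\EE[\tilde Z_i\tilde Z_i^T]$ lie in a fixed interval $[C_1,C_2]\subset(0,\infty)$.
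\item $p=O(e^{n^\beta})$ for some $\beta\in(0,1/2)$.
\end{enumerate}
We make explicit two conventions that the original leaves implicit. First, all bounds are uniform in $j$ and $n$. Second, the joint law of any given set of features does not change with $n$, although the coefficients and the law of the errors may. Let $\Gamma$ be the covariance operator of $(\cX_{i1},\dots,\cX_{ip_0})$. Since $L,p_0\to\infty$, condition \cond{F} then applies to every finite set of active scores, and so
\begin{equation}\label{eq:riesz}
\Gamma\preceq C_2\diag(\Gamma_1,\dots,\Gamma_{p_0}).
\end{equation}
This is our only use of the second convention. If the law of the features varies with $n$, then \eqref{eq:riesz} must be included in \cond{F}.

Define
\[
\tau^2=K^3+p_0\big(KL+nL^{-2\gamma_2-\alpha_2}\big),\qquad
\bar\tau^2=K^3+p_0\big(KL+nL^{1-2\gamma_2-\alpha_2}\big).
\]
The printed theorem says that, under \cond{A}--\cond{G}, some local minimizer of \eqref{eq:obj} satisfies conclusions (i) and (ii) below with $\tau$ in place of $\bar\tau$. To correct it, put $s_j=(1+n^{-1}\sum_i\norm{\cX_{ij}}^4)^{1/4}$ and consider two further conditions, the first of which replaces \cond{E}.
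\begin{enumerate}[label=\textbf{\Alph*.},start=8,itemsep=2pt]
\item $\displaystyle \max_{j\le p_0}(\lambda_1+\lambda_2)\omega_j=O_p\bigg(\bar\tau\sqrt{\frac{n}{p_0L^{\alpha_2}}}\bigg)$ \ and \ $\displaystyle\max_{j>p_0}\frac{s_j\sqrt{n(\bar\tau^2+\log p)}}{\lambda_1\omega_j}=o_p(1)$.
\item Either $\EE\mathring Y_{ik}^4\le C\upsilon_k^2$ for all $k$, or $K^{2\gamma_1-1}/n\to\infty$.
\end{enumerate}

The first half of \cond{H} is weaker than \cond{E}, because $\bar\tau^2\ge p_0$ and $L^{\alpha_2}=o(n)$. The second half is the essential repair: \cond{E} bounds the inactive penalties from above, whereas selection needs a bound from below. The original proof in fact compares the gradient with $n\lambda_1\omega_j$ and treats $\omega_j$ as bounded away from zero. In \eqref{eq:obj}, this amounts to inactive weights of order at least $n$. Since \cond{E} gives $\bar\tau^2=o(n\lambda_1^2)$, such weights satisfy the second half of \cond{H} when $\max_js_j=O_p(1)$ and $\log p=o(n\lambda_1^2)$. The first alternative in \cond{I} asks of the response what \cond{A} asks of the features.

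\begin{theorem}\label{th:main}
Assume \cond{A}--\cond{D}, \cond{F}, \cond{H} and \cond{I}. With probability tending to one, \eqref{eq:obj} has a unique minimizer. It satisfies:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Selection consistency: $\PP[\hat B_{[j]}=0\text{ for all }j>p_0]\to1$;
\item Estimation consistency: $\norm{\hat B-\tilde B}^2=O_p(\bar\tau^2/n)$.
\end{enumerate}
If $L^{2\gamma_2-1}/n\to\infty$, then $\bar\tau/\tau\to1$.
\end{theorem}

In particular, suppose that both terms in the last limit of \cond{D} diverge. Then \cond{I} is automatic, and the printed conclusions hold at the printed rate, with \cond{E} replaced by \cond{H}. No lower bound on the signal is needed, and $p$ enters only through \cond{H}. The next result shows that the conditions \cond{H} and \cond{I}, and the change from $\tau$ to $\bar\tau$, cannot be omitted.

\begin{proposition}\label{prop:counter}
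Each of the following occurs in some sequence of models satisfying \cond{A}--\cond{G}. In (a) and (b), all curves are Gaussian and both terms in the last limit of \cond{D} diverge.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The features are independent, $\omega_j=1$ for all $j$, and the probability in (i) tends to zero.
\item At least one of (i) and (ii) fails for every choice of $\lambda_1\ge0$, $\lambda_2>0$ and positive finite weights that agree on identical features. Hence rescaling the loss does not repair the printed theorem.
\item Conditions \cond{H} and \cond{I} hold, but $\norm{\hat B-\tilde B}^2$ is not $O_p(\tau^2/n)$.
\item Condition \cond{H} holds and $L^{2\gamma_2-1}/n\to\infty$, but (ii) fails.
\end{enumerate}
\end{proposition}

The closest earlier results are those of \citet{kong2016} and \citet{cai2022}, on which the original proof is modeled. They use nonconvex penalties and a fixed number of functional features. \citet{imaizumi2018} obtain minimax rates for one functional feature and a functional response, building on the perturbation analysis of \citet{hall2007}. \citet{fang2022} bound the error of FPC-based estimators in high dimension under sub-Gaussian assumptions. For scalar responses, \citet{guo2023} and \citet{fathi2025} prove selection consistency for kernel-based estimators. Condition \cond{H} plays the role that a pilot estimator ``consistent at zero'' plays for the adaptive group Lasso in \citet{wei2010}. We know of no earlier correction or alternative proof of the \texttt{FAStEN} theorem.

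\section{Conclusions}\label{sec:end}

Once its hypotheses are repaired, the oracle theorem for \texttt{FAStEN} follows from fourth moments and elementary Hilbert space inequalities. The proof needs no expansion of sample eigenfunctions, no bounds on cross products of estimated scores, and no control of the components of inactive features.

Like the original, our result is a statement about given weights. We do not claim that \cond{H} is the weakest possible condition on them, and we do not verify it for the weights produced by the \texttt{FAStEN} path search. By Proposition~\ref{prop:counter}(b), verifying it for any rule that treats the features symmetrically requires a further assumption linking active and inactive features.

\appendix

\section{Asymptotic results}\label{app:proof}

We write $a\lesssim b$ if $a\le cb$ for some $c$ that depends only on the constants in the conditions. Summing the gaps in \cond{B} gives $\xi_{j\ell}\gtrsim\ell^{-\alpha_2}$.

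Let $V$ be a centered random element of a Hilbert space with covariance $T$, and let $\hat T=n^{-1}\sum_iV_i\otimes V_i$ for i.i.d.\ copies $V_i$. The formula for the variance of a mean and the Cauchy--Schwarz inequality give, for any fixed vector $e$,
\begin{equation}\label{eq:var}
n\,\EE\norm{\hat T-T}^2\le\EE\norm V^4,\qquad
n\,\EE\norm{(\hat T-T)e}^2\le\big(\EE\norm V^4\;\EE\ip Ve^4\big)^{1/2}.
\end{equation}
If the coordinates $v_m$ of $V$ in some orthonormal basis satisfy $\EE v_m^4\le C(\EE v_m^2)^2$, then
\begin{equation}\label{eq:kurt}
\EE\norm V^4=\sum_{m,m'}\EE[v_m^2v_{m'}^2]\le C\big(\EE\norm V^2\big)^2 .
\end{equation}

The first lemma is deterministic, and it is all the eigenvector perturbation theory that we need.

\begin{lemma}\label{lem:vec}
Let $T$ and $\hat T$ be positive semidefinite operators with orthonormal eigenbases $(e_m)$ and $(\hat e_m)$ and nonincreasing eigenvalues $(\theta_m)$ and $(\hat\theta_m)$. Suppose that $\theta_m\le Cm^{-\alpha}$ and $\theta_m-\theta_{m+1}\ge C^{-1}m^{-\alpha-1}$ for all $m$. Fix $k$ and put $g=k^{-\alpha-1}/(2C)$. If $\ip{\hat e_k}{e_k}\ge0$ and $|\hat\theta_m-\theta_m|\le g$ whenever $|m-k|\le1$, then $d=\hat e_k-e_k$ satisfies
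\[
\ip{\hat Td}{d}+k^{-\alpha}\norm d^2\lesssim k^{\alpha+2}\norm{(\hat T-T)e_k}^2 .
\]
\end{lemma}

\begin{proof}
Write $e_k=\sum_ma_m\hat e_m$ and $\delta_m=|\hat\theta_m-\theta_k|$, so that $\norm{(\hat T-T)e_k}^2=\sum_m\delta_m^2a_m^2$. The gaps next to $\theta_k$ are at least $2g$. By monotonicity, $\delta_m\ge g$ for all $m\ne k$. Since $0\le a_k\le1$, we have $(1-a_k)^2\le1-a_k^2=\sum_{m\ne k}a_m^2$. The left side of the claim is therefore at most
\[
\sum_{m\ne k}(\hat\theta_k+\hat\theta_m+2k^{-\alpha})a_m^2
\lesssim\sum_{m\ne k}(k^{-\alpha}+\delta_m)a_m^2
\le\Big(\frac{k^{-\alpha}}{g^2}+\frac1g\Big)\sum_m\delta_m^2a_m^2 .\qedhere
\]
\end{proof}

Let $Z$ be the $n\times p_0L$ matrix with entries $\xi_{j\ell}^{-1/2}X_{[j](i\ell)}$, $j\le p_0$, and let $\tilde Z$ have rows $\tilde Z_i^T$. Call $N$ a \emph{noise matrix} if $N_{ik}=\ip{\epsilon_i}{\phi_k}$ for some orthonormal functions $\phi_1,\dots,\phi_K$, possibly random. The second lemma reduces \eqref{eq:model} to a well-conditioned linear model with a small remainder.

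\begin{lemma}\label{lem:scores}
Assume \cond{A}--\cond{D} and \cond{F}.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item With probability tending to one, the eigenvalues of $Z^TZ/n$ lie in $[C_1/2,2C_2]$.
\item If \cond{I} also holds, then $Y=X\mathring B+N+R$, where $N$ is a noise matrix and $\norm R=O_p(\bar\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Whitening.} Put $W_j=\Gamma_j+L^{-\alpha_2}I$, $W=\diag(W_1,\dots,W_{p_0})$ and $\norm f_j^2=\ip{W_jf}{f}$. Let $\hat\Gamma$ be the sample version of $\Gamma$. The vector $V=W^{-1/2}(\cX_{i1},\dots,\cX_{ip_0})$ satisfies
\[
\EE\norm V^2\le\sum_{j\le p_0}\sum_{\ell\ge1}\min(1,L^{\alpha_2}\xi_{j\ell})\lesssim p_0L .
\]
By \cond{A}, \eqref{eq:var}, \eqref{eq:kurt} and \cond{D},
\[
\eta:=\norm{W^{-1/2}(\hat\Gamma-\Gamma)W^{-1/2}}=O_p(p_0Ln^{-1/2})=o_p(1/L).
\]
Thus $\Omega=\{\eta L\le c_0\}$ has probability tending to one, for any fixed $c_0\in(0,1/2]$. We have $-\eta W\preceq\hat\Gamma-\Gamma\preceq\eta W$, so \eqref{eq:riesz} gives $\hat\Gamma\preceq(C_2+\eta)W$. In other words, on $\Omega$,
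\begin{equation}\label{eq:upper}
\sum_i\Big(\sum_{j\le p_0}\ip{\cX_{ij}}{f_j}\Big)^2\lesssim n\sum_{j\le p_0}\norm{f_j}_j^2\qquad\text{for all }f_1,\dots,f_{p_0}.
\end{equation}
Restricting to a diagonal block gives $(1-\eta)W_j\preceq\hat\Gamma_j+L^{-\alpha_2}I\preceq(1+\eta)W_j$. By the min--max principle, $|\hat\xi_{jm}-\xi_{jm}|\le\eta(\xi_{jm}+L^{-\alpha_2})$. When $\ell\le L$ and $|m-\ell|\le1$, this bound is $\lesssim\eta L\,\ell^{-\alpha_2-1}$. So, for $c_0$ small enough, Lemma~\ref{lem:vec} applies on $\Omega$ to every $j\le p_0$ and $\ell\le L$. On $\Omega$ we also have $W_j\preceq2(\hat\Gamma_j+\ell^{-\alpha_2}I)$. With \eqref{eq:var} and \cond{A}, we obtain
\begin{equation}\label{eq:eig}
\EE\big[\mathbf 1_\Omega\norm{\Xi_{j\ell}-\mathring\Xi_{j\ell}}_j^2\big]
\lesssim\ell^{\alpha_2+2}\,\EE\norm{(\hat\Gamma_j-\Gamma_j)\mathring\Xi_{j\ell}}^2\lesssim\ell^2/n .
\end{equation}

\emph{The design.} Applying \eqref{eq:upper} and \eqref{eq:eig} to each column gives $\norm{Z-\tilde Z}^2=O_p(p_0L^{\alpha_2+3})=o_p(n)$. By \eqref{eq:var} and \eqref{eq:kurt}, $\norm{\tilde Z^T\tilde Z/n-\EE[\tilde Z_i\tilde Z_i^T]}=O_p(p_0Ln^{-1/2})=o_p(1)$. Part (i) now follows from \cond{F}.

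\emph{The features.} Let $\mathcal M_i=\cY_i-\epsilon_i$, and let $\mu_k\in\mathbb R^n$ have entries $\mu_{ik}=\ip{\mathcal M_i}{\mathring\Upsilon_k}$. Define
\[
b_{jk}=\sum_{\ell\ge1}\mathring B_{[j](k\ell)}\mathring\Xi_{j\ell},\qquad
f_{jk}=b_{jk}-\sum_{\ell\le L}\mathring B_{[j](k\ell)}\Xi_{j\ell}.
\]
Then $\mu_{ik}=\sum_{j\le p_0}\ip{\cX_{ij}}{b_{jk}}$, and $R^0=[\mu_1|\dots|\mu_K]-X\mathring B$ has entries $\sum_{j\le p_0}\ip{\cX_{ij}}{f_{jk}}$. Separate the terms of $f_{jk}$ with $\ell>L$, and apply Cauchy--Schwarz to the others. By \cond{B} and \cond{C},
\[
\norm{f_{jk}}_j^2\lesssim k^{-2\gamma_1}\Big(L^{1-2\gamma_2-\alpha_2}+L\sum_{\ell\le L}\ell^{-2\gamma_2}\norm{\Xi_{j\ell}-\mathring\Xi_{j\ell}}_j^2\Big).
\]
Since $2\gamma_2>3$, \eqref{eq:upper} and \eqref{eq:eig} yield $\norm{R^0}^2=O_p(np_0L^{1-2\gamma_2-\alpha_2}+p_0L)=O_p(\bar\tau^2)$.

\emph{The response.} Put $\Delta=\hat\Gamma_{\cY}-\Gamma_{\cY}$. By the min--max principle, \eqref{eq:var} and \cond{D},
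\[
\sup_k|\hat\upsilon_k-\upsilon_k|\le\norm\Delta=O_p(n^{-1/2})=o_p(K^{-\alpha_1-1}).
\]
So, with probability tending to one, Lemma~\ref{lem:vec} applies to every $k\le K$.

Under the first alternative in \cond{I}, take $\phi_k=\mathring\Upsilon_k$. Then $R-R^0=Y-\mathring Y$, and Lemma~\ref{lem:vec} and \eqref{eq:var} give
\[
\norm{Y-\mathring Y}^2\lesssim n\sum_{k\le K}k^{\alpha_1+2}\norm{\Delta\mathring\Upsilon_k}^2=O_p(K^3).
\]

Under the second alternative, \cond{D} forces $\gamma_1>\alpha_1+3/2$. Take $\phi_k=\Upsilon_k$. Row $i$ of $R-R^0$ then lists the coordinates of $\mathcal M_i-\sum_{k\le K}\mu_{ik}\Upsilon_k$ along $\Upsilon_1,\dots,\Upsilon_K$. We have $\norm{\mu_k}^2\lesssim np_0k^{-2\gamma_1}$ by \eqref{eq:upper}, and $\norm{\Upsilon_k-\mathring\Upsilon_k}\lesssim k^{\alpha_1+1}\norm\Delta$ by Lemma~\ref{lem:vec}. Bessel's inequality gives
\begin{align*}
\norm{R-R^0}&\le\Big(\sum_{k>K}\norm{\mu_k}^2\Big)^{1/2}+\sum_{k\le K}\norm{\mu_k}\,\norm{\Upsilon_k-\mathring\Upsilon_k}\\
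&\lesssim\sqrt{np_0}\,\big(K^{1/2-\gamma_1}+K^{1/2}\norm\Delta\big)=O_p\big(\sqrt{p_0K}\big).\qedhere
\end{align*}
\end{proof}

The last lemma bounds the noise. We use two classical inequalities for independent random signs $\sigma_i$ \citep[see, e.g.,][]{ledoux1991}. Symmetrization states that $\EE\norm{\sum_iv_i}\le2\,\EE\norm{\sum_i\sigma_iv_i}$ for independent centered random elements $v_i$ of a separable Banach space. Khintchine's inequality states that $(\EE\norm{\sum_i\sigma_iv_i}^q)^{1/q}\le(q\sum_i\norm{v_i}^2)^{1/2}$ for $q\ge2$ and fixed scalars $v_i$. It extends to vectors in a Hilbert space by Minkowski's inequality in $L^{q/2}$.

\begin{lemma}\label{lem:noise}
Under \cond{A}--\cond{D} and \cond{F}, any noise matrix $N$ satisfies
\[
\norm{Z^TN}=O_p\big(\sqrt{np_0L}\big),\qquad\max_{j\le p}\norm{X_{[j]}^TN}/s_j=O_p\big(\sqrt{n\log p}\big).
\]
\end{lemma}

\begin{proof}
All expectations involving $Z$ or $s_j$ are conditional on the features. By Bessel's inequality, $\norm{Z^TN}^2\le\sum_m\norm{\sum_iZ_{im}\epsilon_i}^2$. The right side has expectation $\lesssim\norm Z^2$, which is $O_p(np_0L)$ by Lemma~\ref{lem:scores}(i).

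Likewise, $\norm{X_{[j]}^TN}/s_j\le\norm{\sum_iv_{ij}}$, where $v_{ij}=\cX_{ij}\otimes\epsilon_i/s_j$. By Cauchy--Schwarz, $\sum_i\norm{v_{ij}}^2\le(n\sum_i\norm{\epsilon_i}^4)^{1/2}$ for every $j$. Symmetrize, bound the maximum over $j$ by the $\ell_q$ norm with $q=2\log p$, and apply Khintchine's inequality given the errors:
\[
\EE\max_j\Big\lVert\sum_iv_{ij}\Big\rVert\le2p^{1/q}\sqrt q\;\EE\Big[\Big(n\sum_i\norm{\epsilon_i}^4\Big)^{1/4}\Big]\lesssim\sqrt{n\log p}.
\]
The last step uses $\EE\norm{\epsilon_i}^4\le\EE\norm{\cY_i}^4\lesssim1$, which holds because $\epsilon_i=\EE[\cY_i\mid\epsilon_i]$.
\end{proof}

\subsection{Theorem \ref{th:main}}

\begin{proof}
We work on the event of Lemma~\ref{lem:scores}(i). Let $\check B$ be the minimizer of $Q$ among matrices whose inactive blocks vanish, and let $U$ collect the active blocks of $\hat B-\tilde B$. We bound $U$, and then show that $\check B$ is the only unrestricted minimizer.

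By Lemma~\ref{lem:scores}(ii), the residual is $r=Y-X\check B=N+R-ZU$. Hence $Q(\check B)\le Q(\mathring B)$ reads
\[
\tfrac12\norm{ZU}^2\le\ip{Z^T(N+R)}{U}+\pi(\mathring B)-\pi(\check B).
\]
By convexity, the bounds $\norm{\mathring B_{[j]}}\lesssim1$ and $\xi_{j\ell}\gtrsim L^{-\alpha_2}$ for $\ell\le L$, and Cauchy--Schwarz,
\[
\pi(\mathring B)-\pi(\check B)\le\sum_{j\le p_0}\omega_j\big(\lambda_1+\lambda_2\norm{\mathring B_{[j]}}\big)\norm{\check B_{[j]}-\mathring B_{[j]}}
\lesssim\sqrt{p_0L^{\alpha_2}}\,\norm U\max_{j\le p_0}(\lambda_1+\lambda_2)\omega_j .
\]
Lemmas~\ref{lem:scores} and~\ref{lem:noise} and the first half of \cond{H} now give $n\norm U^2\le O_p(\sqrt n\,\bar\tau)\norm U$. Therefore
\begin{equation}\label{eq:rate}
\norm U=O_p(\bar\tau/\sqrt n),\qquad\norm{r-N}=O_p(\bar\tau).
\end{equation}

Bessel's inequality gives $\norm{X_{[j]}}^2\le\sum_i\norm{\cX_{ij}}^2\le ns_j^2$. By Lemma~\ref{lem:noise} and \eqref{eq:rate},
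\[
\max_j\norm{X_{[j]}^Tr}/s_j=O_p\big(\sqrt{n\log p}+\sqrt n\,\bar\tau\big).
\]
So, by the second half of \cond{H}, with probability tending to one $\norm{X_{[j]}^Tr}<\lambda_1\omega_j$ for all $j>p_0$. For $j\le p_0$, restricted optimality says that $X_{[j]}^Tr$ is a subgradient of the $j$-th penalty term at $\check B_{[j]}$. Expanding the square, we get for every $B$
\[
Q(B)-Q(\check B)\ge\tfrac12\norm{X(B-\check B)}^2+\sum_{j>p_0}\big(\lambda_1\omega_j-\norm{X_{[j]}^Tr}\big)\norm{B_{[j]}} .
\]
Since $Z$ has full column rank, the right side is positive unless $B=\check B$. This proves uniqueness and (i), and \eqref{eq:rate} gives (ii). Finally, if $L^{2\gamma_2-1}/n\to\infty$, then $0\le\bar\tau^2-\tau^2=o(p_0)=o(\tau^2)$.
\end{proof}

\section{Counterexamples}\label{app:counter}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
All four examples start from one model. Let $(e_m)$ be the Walsh basis of $\LL^2[0,1]$, let $\xi_\ell=1/(\ell(\ell+1))$, and let $g_{j,\ell}$ and $h_k$ be independent standard Gaussian variables. Omitting the index $i$, set
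\[
\cX_j=\sum_\ell\xi_\ell^{1/2}g_{j,\ell}\,e_\ell,\qquad
\epsilon=\sum_kk^{-5/2}h_ke_k,\qquad
\cY=e_1\sum_{j\le p_0}\frac{g_{j,1}}{j}+\epsilon .
\]
The features have pointwise variance one, and $\Gamma_{\cY}$ is diagonal in $(e_k)$. Take
\[
K=L=\lfloor n^{1/20}\rfloor,\qquad p_0=\lfloor\log n\rfloor,\qquad p\le p_0+1,\qquad\lambda_1=\lambda_2=1/L,\qquad\omega_j=1 .
\]
Substitution shows that \cond{A}--\cond{G} hold with $\alpha_1=5$, $\alpha_2=2$ and $\gamma_1=\gamma_2=11$. Both terms in the last limit of \cond{D} diverge, and $\bar\tau^2=o(n)$. Conditions \cond{D} and \cond{E} remain true for $(\gamma_1,\gamma_2)=(11,3)$ and for $(\gamma_1,\gamma_2)=(4,11)$.

\medskip\noindent\emph{(a)} Let $p=p_0+1$. Let $r_1$ be the first column of the residual of the restricted minimizer, and let $x$ be the first column of $X_{[p]}$. If the unrestricted minimizer has $\check B_{[p]}=0$, then optimality requires $|x^Tr_1|\le\lambda_1$. The proof of \eqref{eq:rate} used only the first half of \cond{H}, so $\norm{r_1}^2/n\to1$ in probability. Also $\norm x^2/n=\hat\xi_{p1}\to1/2$. The vector $x$ is independent of $r_1$, and the line it spans is uniformly distributed, by rotation invariance of a Gaussian sample. Hence $|x^Tr_1|/\sqrt n$ converges in law to $|\mathcal N(0,1/2)|$, and $\PP[\check B_{[p]}=0]\to0$.

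\medskip\noindent\emph{(b)} Let $p=p_0+1$, but take $\cX_p=\cX_1$. This is allowed because \cond{F} concerns only active features. If $\omega_1=\omega_p$, then $Q$ is strictly convex and symmetric in blocks $1$ and $p$, so $\check B_{[1]}=\check B_{[p]}$. The event in (i) then implies $\norm{\hat B-\tilde B}\ge\norm{\tilde B_{[1]}}=1$, whereas $\bar\tau^2/n\to0$.

\medskip
In the last two examples we take $p=p_0$, so that \cond{H} holds, and we will have $L\tau/\sqrt n\to0$. Suppose that $\norm{\hat B-\tilde B}=O_p(\tau/\sqrt n)$. Then $\norm{\check B}=O_p(1)$. Optimality gives $\norm{X_{[j]}^T(Y-X\check B)}\le\lambda_1+\lambda_2\norm{\check B_{[j]}}$, and hence $\norm{Z^T(Y-Z\hat B)}=O_p(\sqrt{p_0})$. With Lemma~\ref{lem:scores}(i), it follows that
\begin{equation}\label{eq:nec}
G:=n^{-1}Z^T(Y-Z\tilde B)\quad\text{satisfies}\quad\norm G=O_p(\tau/\sqrt n).
\end{equation}
It is enough to contradict \eqref{eq:nec}. We index the rows of $G$ by pairs $(j,\ell)$.

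\medskip\noindent\emph{(c)} Give each of the disjoint pairs $(g_{1,2\ell},g_{2,\ell})$ correlation $1/2$, and add $e_1\sum_{m\ge2}m^{-4}g_{1,m}$ to $\cY$. Conditions \cond{A}--\cond{I} hold with $(\gamma_1,\gamma_2)=(11,3)$ and $[C_1,C_2]=[1/2,3/2]$. Here $\tau/\sqrt n$ has order $\sqrt{p_0}\,L^{-4}$.

The proof of Lemma~\ref{lem:scores} gives $\norm{Z-\tilde Z}+\norm{Y-\mathring Y}=O_p(L^3)$, and $\norm{\tilde B}\lesssim1$. Up to an error of norm $O_p(L^3/\sqrt n)=O_p(L^{-7})$, we may therefore replace $Z$ and $Y$ by $\tilde Z$ and $\mathring Y$ in the first column of $G$, and then replace sample means by expectations. For $L/2<\ell\le L$, the expectation in row $(2,\ell)$ is
\[
\EE\Big[g_{2,\ell}\Big(h_1+\sum_{m>L}m^{-4}g_{1,m}\Big)\Big]=\tfrac12(2\ell)^{-4}.
\]
Thus $\norm G\gtrsim L^{-7/2}$ with probability tending to one. Since $p_0=o(L)$, this contradicts \eqref{eq:nec}.

\medskip\noindent\emph{(d)} Return to the initial model and add $K^{-4}g_{1,2}\,e_K$ to $\cY$. Multiply both $h_{K-1}$ and $h_K$ by one independent variable $\zeta$, equal to $K^5$ with probability $K^{-10}$ and to zero otherwise. Then $\EE\zeta^2=1$ and $\EE\norm{\cY}^4$ stays bounded. The operator $\Gamma_{\cY}$ is still diagonal, and only $\upsilon_K=K^{-5}+K^{-8}$ has changed. Conditions \cond{A}--\cond{H} hold with $(\gamma_1,\gamma_2)=(4,11)$, and both $\tau$ and $\bar\tau$ have order $K^{3/2}$.

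The product $\mathring Y_{i,K-1}\mathring Y_{iK}$ has mean zero, variance tending to one, and fourth moment $O(K^{10})=o(n)$. By Lyapunov's theorem, $w=\sqrt n\,\ip{e_{K-1}}{\Delta e_K}$ converges in law to $\mathcal N(0,1)$. Lemma~\ref{lem:vec} gives $\norm{\Upsilon_{K-1}-e_{K-1}}=O_p(K^6/\sqrt n)=o_p(1)$, so
\[
(\hat\upsilon_{K-1}-\upsilon_K)\ip{\Upsilon_{K-1}}{e_K}=\ip{\Upsilon_{K-1}}{\Delta e_K}=n^{-1/2}(w+o_p(1)).
\]
Moreover, $|\hat\upsilon_{K-1}-\upsilon_K|\lesssim K^{-6}$ with probability tending to one.

By \eqref{eq:upper} and \eqref{eq:eig}, column $(1,2)$ of $Z-\tilde Z$ has norm $O_p(1)$. Hence $n^{-1}\sum_iZ_{i,(1,2)}\cY_i=K^{-4}e_K+O_p(n^{-1/2})$. Column $K-1$ of $\tilde B$ is zero, so the entry of $G$ in row $(1,2)$ and column $K-1$ equals $K^{-4}\ip{\Upsilon_{K-1}}{e_K}+O_p(n^{-1/2})$. With probability tending to one, we conclude that $\sqrt n\,\norm G\gtrsim K^2(|w|+o_p(1))$. This contradicts \eqref{eq:nec}.
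\end{proof}

\section{Algorithmic results}\label{app:alg}

Theorem~3 of \citet{boschi2025} computes the function minimized in their Newton step, with its first two derivatives. It follows from the usual elimination of one dual variable \citep{tomioka2009,li2018}, which here reduces to a scalar problem. Fix $B$ and positive finite $\sigma,\lambda_1,\lambda_2,\omega_j$. Let $h^*(V)=\frac12\norm V^2+\ip YV$, let $\pi^*$ be the convex conjugate of $\pi$, and define
\[
\psi(V)=\min_M\Big\{h^*(V)+\pi^*(M)-\ip{B}{X^TV+M}+\frac\sigma2\norm{X^TV+M}^2\Big\}.
\]
Put $T=B-\sigma X^TV$, $t_j=\norm{T_{[j]}}$, $a_j=\sigma\omega_j\lambda_1$ and $b_j=\sigma\omega_j\lambda_2$. Matrices are vectorized by rows, and $\otimes$ now denotes the Kronecker product.

\begin{proposition}
We have
\begin{gather*}
\psi(V)=h^*(V)+\frac1{2\sigma}\sum_j\Big((1+b_j)\norm{\prox_{\sigma\pi}(T)_{[j]}}^2-\norm{B_{[j]}}^2\Big),\\
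\nabla\psi(V)=V+Y-X\prox_{\sigma\pi}(T),\\
\nabla^2\psi(V)=I_{nK}+\sigma\sum_{j:\,t_j\ge a_j}(X_{[j]}\otimes I_K)P_{[j]}(X_{[j]}\otimes I_K)^T,
\end{gather*}
where $(1+b_j)P_{[j]}=(1-a_j/t_j)I_{KL}+a_jt_j^{-3}\operatorname{vec}(T_{[j]})\operatorname{vec}(T_{[j]})^T$. If $t_j=a_j$ for some $j$, the Hessian need not exist, and $P_{[j]}$ stands for the limit from $t_j>a_j$.
\end{proposition}

\begin{proof}
Each block of $\pi$ is radial. Optimizing along a ray gives
\[
\pi^*(M)=\sum_j\frac{[\sigma\norm{M_{[j]}}-a_j]_+^2}{2\sigma b_j},\qquad
\prox_{\sigma\pi}(T)_{[j]}=\frac{[1-a_j/t_j]_+}{1+b_j}\,T_{[j]} .
\]
The last two terms in the definition of $\psi$ sum to $(\norm{T-\sigma M}^2-\norm B^2)/(2\sigma)$. The optimal $\sigma M_{[j]}$ is therefore a nonnegative multiple of $T_{[j]}$. Since $\min_{z\ge0}\{[z-a]_+^2/b+(t-z)^2\}=[t-a]_+^2/(1+b)$, we get
\[
\psi(V)=h^*(V)-\frac{\norm B^2}{2\sigma}+\frac1\sigma\sum_j\varphi_j(T_{[j]}),\qquad
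\varphi_j(A)=\frac{[\norm A-a_j]_+^2}{2(1+b_j)} .
\]
This is the first formula. At $T_{[j]}$, the function $\varphi_j$ has gradient $\prox_{\sigma\pi}(T)_{[j]}$. Its Hessian is $P_{[j]}$ if $t_j>a_j$ and zero if $t_j<a_j$. The chain rule gives the other two formulas.
\end{proof}

\end{document}
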